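# Light cones and waiting times in primal dual methods for Wasserstein geodesics and gradient flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Carrillo, Craig, Wang, and Wei compute Wasserstein geodesics and JKO steps by imposing a finite difference continuity equation up to a tolerance $\delta$ and running a primal dual algorithm. We ask how the result depends on $\delta$, and on the number $L$ of iterations, when the initial density has vacuum. For the forward Euler discretization with $\Delta x/\Delta t\to c$, we identify the continuum limit in every dimension. Mass is confined to the numerical light cone of the initial support until the waiting time $\theta=\lim\Delta t\log_2\log(1/\delta)$, and moves freely afterward. For geodesics, all but a vanishing fraction of the iterates have the same limit, with $1/\delta$ replaced by $\min\{1/\delta,L\}$. The CFL condition therefore matters only at doubly exponential accuracy. In particular, there are smooth data for which the algorithm, with exact constraints, finds the Wasserstein geodesic in polynomially many iterations. It then needs doubly exponentially many iterations to reach the discrete minimizer, whose limit is wrong.

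## 1 Introduction

Many drift, diffusion, and interaction equations can be solved by the scheme of Jordan, Kinderlehrer, and Otto [12]. Each step minimizes $d_{\mathcal W}^2(\mu_0,\cdot)+2\tau\mathcal E$, where $d_{\mathcal W}$ is the quadratic Wasserstein distance and $\mathcal E$ is an energy. By the formula of Benamou and Brenier [4], such a step is the problem

$$\min\ \int_0^1\!\!\int_\Omega\frac{|m|^2}{\rho}\,dx\,dt+2\tau\mathcal E(\rho_1),\qquad \partial_t\rho+\nabla\cdot m=0,\quad \rho_0=\mu_0. \tag{1}$$

When $\mathcal E$ prescribes the endpoint, the minimizer is a Wasserstein geodesic.

Carrillo, Craig, Wang, and Wei [5] discretize (1) by finite differences and require the discrete constraints to hold only up to a tolerance. They prove convergence of the discrete minimizers when (1) has a smooth, strictly positive minimizer. Their theorem needs no CFL condition, and the tolerance $\delta$ on the continuity equation and initial condition may vanish arbitrarily fast.

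Now suppose that $\mu_0$ has vacuum, and consider their forward Euler discretization. Finite action forces $m=0$ wherever $\rho=0$. If $\delta=0$, the support therefore advances by at most one cell per time step, and the argument of Courant, Friedrichs, and Lewy [7] excludes convergence to any curve whose support grows faster. If $\delta>0$, a small amount of mass can be placed in the vacuum, and the argument fails. An algorithm stopped after finitely many iterations also violates the constraints slightly. *How much violation does it take to outrun the grid, and what does the method compute when there is less?*

### 1.1 Summary of approach

Let $a_k$ be the mass that lies outside the numerical light cone after $k$ steps, that is, more than $k$ cells from the initial support. Sending new mass through this region has a cost that is quadratic in the amount sent and inversely proportional to $a_k$. At bounded cost, $a_{k+1}$ is thus at most $\sqrt{a_k}$, up to powers of the mesh size, and this growth can be attained. Starting from $\delta$, one reaches $\delta^{2^{-k}}$, which is negligible until $k\approx\log_2\log(1/\delta)$.

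We prove that the cone and this waiting time describe the limit exactly. The recursion gives the lower bound. For the upper bound, a small fraction of the mass is sent ahead to occupy the accessible region, and the remaining mass travels through it at the continuum cost. Finally, we show that $L$ primal dual iterations act as a tolerance lying between two negative powers of $L$. The double logarithm does not distinguish between these powers.

Section 2 describes the method and the limiting problem. Section 3 proves convergence of the minimizers (Theorem 1) and of the iterates (Theorem 2). Section 4 derives the sharp form of the CFL condition and the doubly exponential iteration count.

### 1.2 Comparison with previous work

#### 1.2.1 Discretizations of dynamic optimal transport

Lavenant [14] proves convergence for arbitrary measures, without a CFL condition, for schemes that evaluate the action at the average of consecutive densities. His Remark 2.7 stresses the role of this averaging in the presence of vacuum. The scheme studied here has no such averaging. Ishida and Lavenant [11] obtain a rate for an explicit dual scheme, using artificial viscosity and a CFL condition. Gladbach, Kopfer, and Maas [9] show that anisotropic meshes can produce a wrong limit in continuous time. Our limit has a different origin, and depends on the initial support and on the tolerance. We borrow from [8, 9, 14] the strategy of regularizing a curve, sampling it, and repairing its endpoints.

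#### 1.2.2 Ill-conditioned conic programs

Chains of inequalities $x_k\ge x_{k+1}^2$ underlie Khachiyan's example of a semidefinite program with doubly exponentially large solutions; see Pataki and Touzov [16]. They are also behind the exponents $2^{-k}$ in Sturm's error bounds [18]. In polynomial optimization, Waki, Nakata, and Muramatsu [19] observed that an inaccurate solver can return the value of the underlying problem instead of that of its relaxation. Lasserre and Magron [13] interpret this as an implicit perturbation of the data. We find both effects in a standard finite difference scheme and identify the family of continuum problems that they produce.

#### 1.2.3 Primal dual algorithms

The algorithm is that of Chambolle and Pock [6], and we use its proximal point formulation, due to He and Yuan [10]. Its behavior without a saddle point is studied in [3, 15], and that of related methods in [17]. These works concern a fixed problem. We need a joint limit in the mesh size and the iteration count, with estimates that do not involve the size of a Lagrange multiplier.

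### 1.3 Contribution

- We identify the limit of the discrete JKO and geodesic problems as a function of the mesh ratio and the tolerance, for bounded initial densities with arbitrary vacuum.
- We identify the limit of the primal dual iterates for geodesics, even when the discrete problem is infeasible.
- We give a necessary and sufficient condition on the parameters for convergence to the Wasserstein distance.
- We give smooth one dimensional examples in which reaching the discrete minimum takes $\exp(2^{(\alpha+o(1))/\Delta t})$ iterations, with $\alpha$ as close to $1$ as desired.

## 2 Numerical method

### 2.1 Dynamic JKO with a waiting time

Let $\Omega=(0,1)^d$, and let $\mu_0\in\mathcal P(\overline\Omega)$ have support $S$. We identify absolutely continuous measures with their densities, and write $|\cdot|_1$ and $\operatorname{dist}_1$ for the $\ell^1$ norm and distance on $\mathbb R^d$. Given $c>0$ and $\theta\in[0,\infty]$, define the *arrival time*

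$$T(x)=\min\{\theta,\ \operatorname{dist}_1(x,S)/c\},$$

and let $\max T$ be its maximum over $\overline\Omega$. The action is $\mathcal A(\rho,m)=\int_0^1\!\int|v|^2\,d\rho_t\,dt$ if $m=v\rho_t\,dt$, and $+\infty$ otherwise.

**Problem $1_\theta$ (Dynamic JKO with waiting time).** Minimize $\mathcal A(\rho,m)+2\tau\mathcal E(\rho_1)$ over the set $\mathcal C_\theta$ of weakly continuous curves $\rho_t\in\mathcal P(\overline\Omega)$ and vector measures $m$ on $\overline\Omega\times[0,1]$ satisfying

$$\partial_t\rho+\nabla\cdot m=0\ \text{ in }\mathcal D'(\mathbb R^d\times(0,1)),\qquad\rho_0=\mu_0,\qquad\operatorname{supp}\rho_t\subseteq\{T\le t\}\ \text{ for all }t.$$

We denote the infimum by $J_\theta$. For $\theta=0$, this is (1). The last constraint restricts positions and is not a speed limit.

We consider the energy

$$\mathcal F(\mu)=\int_\Omega U(\mu)\,dx+\int V\,d\mu+\frac12\iint W(x-y)\,d\mu(x)\,d\mu(y),$$

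which is $+\infty$ if $U\not\equiv0$ and $\mu$ is not absolutely continuous. For geodesics we use $\mathcal G_{\mu_1}$, which is $0$ at $\mu_1$ and $+\infty$ elsewhere.

Call a random path $X\in H^1(0,1;\overline\Omega)$ *admissible* if $X_0$ has law $\mu_0$ and, almost surely, $T(X_t)\le t$ for all $t$. By the superposition principle [2, Theorem 8.2.1], every finite action solution of the continuity equation is the curve of marginals of a random path with $\dot X_t=v(X_t,t)$. The support constraint passes to the paths by continuity. With Jensen's inequality for the converse, this gives

$$J_\theta=\inf_{X\text{ admissible}}\ \mathbb E\int_0^1|\dot X_t|^2dt+2\tau\mathcal E(\operatorname{law}X_1). \tag{2}$$

### 2.2 Fully discrete JKO

Let $h=\Delta x$ be the reciprocal of an integer, and let $\Delta t=1/N$, $t_k=k\Delta t$, and $G=\overline\Omega\cap h\mathbb Z^d$. For functions on $G$, write $\langle\varphi\rangle=h^d\sum_{x\in G}\varphi(x)$ and $\|\varphi\|^2=\langle|\varphi|^2\rangle$. The unknown is $u=(\rho^k,m^k)_{k=0}^N$, with $\rho^k:G\to\mathbb R$ and $m^k:G\to\mathbb R^d$. Its action is

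$$\mathcal A^h(u)=\Delta t\sum_{k=0}^N\langle\Phi(\rho^k,m^k)\rangle,$$

where $\Phi(\rho,m)=|m|^2/\rho$ for $\rho>0$, $\Phi(0,0)=0$, and $\Phi=+\infty$ otherwise. The function $\Phi$ is convex, positively homogeneous, and nonincreasing in $\rho$. Extending $m$ by zero outside $G$, set

$$\operatorname{div}_hm(x)=\sum_{i=1}^d\frac{m_i(x+he_i)-m_i(x-he_i)}{2h},\qquad r^k=\frac{\rho^{k+1}-\rho^k}{\Delta t}+\operatorname{div}_hm^k.$$

Since our data need not be continuous, we use local averages in place of the point values of [5]. For each closed grid cell $Q\subseteq\overline\Omega$, let $\chi_Q$ equal $(2h)^{-d}$ at the corners of $Q$ and zero elsewhere. Choose measurably a cell $Q(y)$ containing each $y\in\overline\Omega$, and put

$$\Pi\mu=\int\chi_{Q(y)}\,d\mu(y).$$

For a density, extended by zero, $\Pi\mu(x)$ is its average over $x+[-h,h]^d$.

The five residuals of [5] are

$$R_1^2=\Delta t\sum_{k<N}\|r^k\|^2,\qquad R_2^2=\Delta t\,h^{d-1}\sum_{k,i}\ \sum_{x_i\in\{0,1\}}|m_i^k(x)|^2,\qquad R_3^2=\Delta t\sum_k|\langle\rho^k\rangle-1|^2,$$

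$$R_4=\|\rho^0-\Pi\mu_0\|,\qquad R_5=\|\rho^N-\Pi\mu_1\|.$$

The discrete energy $\mathcal F^h$ is obtained from $\mathcal F$ by replacing each integral with $h^d\sum_G$.

**Problem $1^h$ (Discrete dynamic JKO).** If $\mathcal E=\mathcal F$, minimize $\mathcal J^h(u)=\mathcal A^h(u)+2\tau\mathcal F^h(\rho^N)$ subject to $R_i(u)\le\delta_i$ for $i\le4$. If $\mathcal E=\mathcal G_{\mu_1}$, minimize $\mathcal J^h(u)=\mathcal A^h(u)$ subject to $R_i(u)\le\delta_i$ for $i\le5$.

In the first case, all statements about $R_5$ are to be ignored. We regard grid functions as atomic measures with weights $h^d$, constant in time on $[t_k,t_{k+1})$. We say that $u^h\to(\rho,m)$ if the densities converge weakly at every $t\in[0,1]$ and the momenta converge weakly on $\overline\Omega\times[0,1]$.

### 2.3 Primal dual algorithm

For geodesics, write $R_i(u)=|\mathsf A_iu-b_i|$, with Euclidean norms on coefficient vectors. The constraints become $\mathsf Au\in B$, where $B$ is a product of five balls. Let $f=\mathcal A^h$, and let $g$ be the support function of $B$. Starting from $u_0,\phi_0$ and $\bar u_0=u_0$, Algorithm 1 of [5] is

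$$\phi_{l+1}=\operatorname{Prox}_{\sigma g}(\phi_l+\sigma\mathsf A\bar u_l),\qquad u_{l+1}=\operatorname{Prox}_{\lambda f}(u_l-\lambda\mathsf A^t\phi_{l+1}),\qquad\bar u_{l+1}=2u_{l+1}-u_l. \tag{3}$$

After $l$ iterations, it returns $\mathcal A^h(u_l)$ as the squared distance.

## 3 Convergence

### 3.1 Hypotheses

All limits are taken as $h\to0$, with $\tau>0$ and $\theta\in[0,\infty]$ fixed. We say that a nonnegative sequence $\varepsilon_h\to0$ has *waiting time* $\theta$ if

$$\Delta t\,\log_2\log(1/\varepsilon_h)\to\theta,$$

where the left side is $+\infty$ when $\varepsilon_h=0$. Replacing $\varepsilon_h$ by $C\varepsilon_h^a$, with $C,a>0$, does not change the waiting time.

We assume (H1)–(H4) throughout this section, and (H5) in Section 3.5.

- **(H1)** $h/\Delta t\to c\in(0,\infty)$.
- **(H2)** $\mu_0$ has a bounded density.
- **(H3)** One of the following holds.
  - **(a)** $\mathcal E=\mathcal F$, with $V,W$ continuous. Either $U\equiv0$, or $U$ is continuous, convex, and superlinear on $[0,\infty)$, with $U(0)=0$.
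  - **(b)** $\mathcal E=\mathcal G_{\mu_1}$, where $\mu_1$ is a bounded probability density, and $\max T<1$.
- **(H4)** The tolerances $\delta_i\ge0$ tend to zero. We write $\delta=\max\{\delta_1,\delta_4\}$.
- **(H5)** For some $q>0$, we have $\lambda,\sigma\in[h^q,h^{-q}]$, $\lambda\sigma\|\mathsf A\|^2\le1-h^q$, and $|u_0|+|\phi_0|\le h^{-q}$.

Constants $C$ may depend on the data but not on $h$.

**Remark 1 (assumption on the arrival time).** The condition $\max T<1$ ensures that the target can be reached. It is automatic when $\theta<1$. Nothing of this kind is needed in case (a).

**Remark 2 (other time discretizations).** Reversing time shows that our results on geodesics also hold for backward Euler differences, with $(\mu_0,\delta_4)$ and $(\mu_1,\delta_5)$ exchanged. We make no claim about the Crank–Nicolson differences used in most experiments of [5], for which the argument giving the cone does not apply. Like the convergence theorem of [5], ours concerns a single JKO step.

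### 3.2 Confinement to the light cone

**Proposition 1 (compactness and lower bound).** *Let $\varepsilon_h$ have waiting time $\theta$. Suppose that $\mathcal J^h(u^h)\le C$, that $R_1,R_4\le\varepsilon_h$, and that $R_2,R_5\to0$. Then, along a subsequence, $u^h\to(\rho,m)\in\mathcal C_\theta$ and*

$$\mathcal A(\rho,m)+2\tau\mathcal E(\rho_1)\le\liminf\mathcal J^h(u^h).$$

*Proof.* Finite action implies $\rho^k\ge0$. Let $\varphi$ be smooth, and let $\nabla_h$ be the centered gradient. The boundary terms in summation by parts involve only normal momenta, so for $j<n$,

$$\langle\varphi(\rho^n-\rho^j)\rangle=\Delta t\sum_{k=j}^{n-1}\langle\nabla_h\varphi\cdot m^k\rangle+O_\varphi(R_1+R_2). \tag{4}$$

Taking $\varphi=1$ shows that $\langle\rho^k\rangle\to1$ uniformly in $k$. The energy is therefore bounded below, and $\mathcal A^h(u^h)\le C$. By the Cauchy–Schwarz inequality,

$$\Delta t\sum_{k=j}^{n-1}\langle|m^k|\rangle\le C(t_n-t_j)^{1/2}.$$

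This bounds the momenta and, by (4), makes the densities asymptotically equicontinuous in time against smooth test functions. The Arzelà–Ascoli argument gives a subsequence converging to some $(\rho,m)$, with $\rho$ weakly continuous. By (4), the limit solves the continuity equation. It satisfies $\rho_0=\mu_0$, and $\rho_1=\mu_1$ in case (b).

The potential energies are weakly continuous. The action and the internal energy are weakly lower semicontinuous [1, Theorem 2.34 and Example 2.36]. For the latter, extend $\rho^N$ as a constant on cubes of side $h$ centered at the nodes. This proves the inequality.

It remains to prove the support constraint. Define

$$S_k=\{x\in G:\operatorname{dist}_1(x,S)\le(k+d)h\},\qquad a_k=\varepsilon_h+h^d\sum_{x\in G\setminus S_k}\rho^k(x).$$

Since $\Pi\mu_0$ is supported in $S_0$, we have $a_0\le C\varepsilon_h$. Every neighbor of a node outside $S_{k+1}$ lies outside $S_k$. Summing the discrete equation over $G\setminus S_{k+1}$ gives

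$$a_{k+1}\le a_k+\Delta t\langle|r^k|\rangle+\frac{\Delta t}{h}\,h^d\sum_{x\notin S_k}|m^k(x)|_1\le a_k+C\varepsilon_h+\frac{\sqrt{d\,\Delta t\,\mathcal A^h(u^h)}}{h}\sqrt{a_k}.$$

As $\varepsilon_h\le a_k\le C$, it follows that $a_{k+1}\le\Lambda\sqrt{a_k}$ with $\Lambda=Ch^{-1/2}$. By induction,

$$a_k\le\Lambda^2\varepsilon_h^{2^{-k}}.$$

Fix $t\in[0,1]$ with $t<\theta$, and let $k=\lfloor t/\Delta t\rfloor$. For some $\eta>0$ and all small $h$,

$$a_k\le Ch^{-1}\exp(-2^{\eta/\Delta t})\to0.$$

Thus $\rho_t$ is supported in $\{\operatorname{dist}_1(\cdot,S)\le ct\}$. For $t\ge\theta$ the constraint is empty. ∎

### 3.3 Construction of discrete curves

Call a discrete curve *exact* on a range of steps if $r^k=0$ there and its normal momenta vanish at the boundary. Exact curves conserve mass. They can be concatenated, and averaging them does not increase the mean action. We always take $m^N=0$.

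**Lemma 1 (moving mass between cells).**

*(i) Let $X,Y$ be random points of $\overline\Omega$ with $|X-Y|_1+dh\le nh$. There is an exact curve with $n$ steps from $\Pi(\operatorname{law}X)$ to $\Pi(\operatorname{law}Y)$, of action at most $C(\mathbb E|X-Y|_1+h)$. Its density after $k$ steps is at least*

$$\mathbb E\big[\chi_{Q(Y)}\,1_{\{|X-Y|_1+dh\le kh\}}\big].$$

*(ii) If $\mu,\nu$ are probability densities bounded by $M$, there is a field $F$ with no normal boundary component such that $\operatorname{div}_hF=\Pi\mu-\Pi\nu$ and $|F_i|\le M^2$.*

*Proof.* For adjacent cells $Q'=Q\pm he_i$, let $F_{QQ'}$ equal $\pm(2h)^{1-d}e_i$ at the $2^{d-1}$ common corners and zero elsewhere. Then

$$\operatorname{div}_hF_{QQ'}=\chi_Q-\chi_{Q'}.$$

The common corners satisfy $0<x_i<1$, so there is no normal boundary component. Hence the momentum $F_{QQ'}/\Delta t$ moves $\chi_Q$ to $\chi_{Q'}$ in one exact step, of action $2h^2/\Delta t$.

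Join $Q(X)$ to $Q(Y)$ by adjusting the coordinates monotonically, one after another. This takes at most $|X-Y|_1/h+d$ moves. Make one move per step, rest after arrival, and take expectations. This proves (i).

For (ii), take independent $X\sim\mu$ and $Y\sim\nu$, and let $F$ be the expected sum of the fields $F_{QQ'}$ along this route. A given face orthogonal to $e_i$ can be crossed only if the first $i-1$ indices of $Q(Y)$ and the last $d-i$ indices of $Q(X)$ take prescribed values. This has probability at most $M^2h^{d-1}$. Each node belongs to at most $2^{d-1}$ such faces, which gives the bound. ∎

The next lemma constructs the mass that is sent ahead.

**Lemma 2 (a curve that fills the accessible region).** *Let $\varepsilon_h$ have waiting time $\theta$, and choose $j=j_h\in\{1,4\}$. For small $h$ there is $\check u=(\check\rho,\check m)$ with $R_j\le\varepsilon_h$ and all other residuals zero, such that $\mathcal A^h(\check u)\le C$ and $\check\rho^N\le C$. Moreover, for each $\eta>0$ there is $\beta>0$ such that, for small $h$,*

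$$\check\rho^k(x)\ge\beta\qquad\text{whenever }T(x)+\eta\le t_k\le1-\eta. \tag{5}$$

*Proof.* In case (a), set $t_*=1$. In case (b), fix $t_*\in(\max T,1)$. Let $K=\lfloor t_*/\Delta t\rfloor$. We first construct two curves on the steps $0,\dots,K$.

*Step 1: filling the cone.* Let $X\sim\mu_0$, and let $Z$ be independent and uniform on $\Omega$. Put $Y=Z$ if $|X-Z|_1+dh\le Kh$, and $Y=X$ otherwise. Lemma 1(i) gives an exact curve of bounded action. The law of $Y$ has density at most $\mu_0+1$.

With probability at least $h^d$, the cell $Q(Z)$ has a given node $x$ as a corner. The density at $(x,t_k)$ is therefore at least

$$2^{-d}\mu_0\{y:|y-x|_1\le(k-2d)h\}.$$

If $\operatorname{dist}_1(x,S)/c+\eta\le t_k$ and $h$ is small, this set contains an $\ell^1$ ball of radius $c\eta/2$ centered in $S$. By compactness of $S$, the masses of such balls have a positive lower bound.

*Step 2: amplifying the tolerance.* This step is used only if $\theta<t_*$. Let $n=\lceil\log_2\log(1/\varepsilon_h)\rceil+1$, so that $n\Delta t\to\theta$, and define

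$$a_k=\begin{cases}(\Delta t)^2\exp(-2^{n-k}),&1\le k\le n,\\ (\Delta t)^2(k-n+1)^2/e,&k\ge n.\end{cases}$$

For $k\le N$, this sequence is increasing and at most one, and

$$a_1\le(\Delta t)^2\varepsilon_h,\qquad\frac{(a_{k+1}-a_k)^2}{a_k}\le9(\Delta t)^2. \tag{6}$$

Indeed, $a_{k+1}^2/a_k=(\Delta t)^2$ for $k<n$, and the other case follows from $(2i+1)^2\le9i^2$ for $i\ge1$.

Let $\mathbf 1$ be the uniform density on $\Omega$, so that $\Pi\mathbf 1\ge2^{-d}$. Take $F$ from Lemma 1(ii) with $\operatorname{div}_hF=\Pi\mu_0-\Pi\mathbf 1$. For $k\ge1$, put

$$\rho^k=(1-a_k)\Pi\mu_0+a_k\Pi\mathbf 1,\qquad m^k=\frac{a_{k+1}-a_k}{\Delta t}F.$$

This curve is exact, and by (6) each step has action at most $C\Delta t$.

Set $m^0=0$. If $j=4$, take $\rho^0=\rho^1$, which gives $R_1=0$ and $R_4\le Ca_1$. If $j=1$, take $\rho^0=\Pi\mu_0$, which gives $R_4=0$ and $R_1\le Ca_1/\sqrt{\Delta t}$. In both cases $R_j\le\varepsilon_h$ for small $h$. For $t_k\ge\theta+\eta$ and small $h$, the density is at least $2^{-d}\eta^2/(4e)$.

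Let $\check u$ be the average of the two curves if $\theta<t_*$, and the first curve otherwise. It is bounded below wherever $T(x)+\eta\le t_k\le t_K$. Also, $\check\rho^K=\Pi\nu$ for a probability density $\nu\le\mu_0+1$. This completes case (a).

*Step 3: reaching the target.* In case (b), we have $\check\rho^K\ge\beta_0>0$ on all of $G$, because $\max T<t_*$. Take a bounded field $F$ from Lemma 1(ii) with $\operatorname{div}_hF=\Pi\nu-\Pi\mu_1$. Set $\omega_k=(N-k)^2/(N-K)^2$, and continue from step $K$ to step $N$ by

$$\check\rho^k=\omega_k\Pi\nu+(1-\omega_k)\Pi\mu_1,\qquad\check m^k=\frac{\omega_k-\omega_{k+1}}{\Delta t}F.$$

This is exact and ends at $\Pi\mu_1$. Since $(\omega_k-\omega_{k+1})^2/\omega_k\le4/(N-K)^2$ for $k<N$, its action is at most $C/(\beta_0(1-t_*))$. Finally, $\check\rho^k\ge\beta_0\eta^2$ for $t_K\le t_k\le1-\eta$. ∎

**Proposition 2 (recovery sequence).** *We have $J_\theta<\infty$. Let $\varepsilon_h$ have waiting time $\theta$, and choose $j=j_h\in\{1,4\}$. For small $h$ there are $u^h$ with $R_j\le\varepsilon_h$ and all other residuals zero, such that*

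$$\limsup\mathcal J^h(u^h)\le J_\theta.$$

*Proof.* In case (a), the constant path has finite cost. In case (b), wait until time $\max T$ and then move in a straight line to a point with law $\mu_1$. Thus $J_\theta<\infty$.

*Step 1: reduction to paths that end inside the accessible region.* We claim that (2) is unchanged if we also require that, for some deterministic $\zeta\in(0,1)$,

$$T(X_t)\le\min\{t,1-\zeta\}\qquad\text{for all }t. \tag{7}$$

This is automatic if $\max T<1$, and in particular in case (b). If $U\equiv0$, stop the paths at time $1-\zeta$ and use the weak continuity of $\mathcal F$.

In the remaining case, $\theta\ge1$, and for a path of finite cost $\mu=\operatorname{law}X_1$ is absolutely continuous. By continuity, $\operatorname{dist}_1(X_1,S)\le c$. The level set $\{\operatorname{dist}_1(\cdot,S)=c\}$ is Lebesgue null: the gradient of a Lipschitz function vanishes almost everywhere on a level set, whereas this distance has nonzero gradient wherever it is differentiable outside $S$. Hence $\max_tT(X_t)<1$ almost surely.

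Let $E$ be an independent event of probability $1-\gamma$. Keep the path on $E\cap\{\max_tT(X_t)\le1-\zeta\}$, and replace it by the constant $X_0$ otherwise. The new path satisfies (7), and its action is no larger. Its final law $\mu'$ satisfies $\mu'\le(1-\gamma)\mu+\mu_0$, and tends in $L^1$ to $(1-\gamma)\mu+\gamma\mu_0$ as $\zeta\to0$. Since $U_+$ is convex and nondecreasing,

$$\inf U\le U(\mu')\le(1-\gamma)U_+(\mu)+\gamma U_+(\mu_0/\gamma).$$

Dominated convergence as $\zeta\to0$, followed by convexity of $U$ as $\gamma\to0$, proves the claim.

*Step 2: regularization.* Fix an admissible $X$ of finite cost satisfying (7), and let $\mu=\operatorname{law}X_1$. Take $0<\eta<\zeta/4$ so small that $\ell=c\eta/(2d)<1$. Let $s$ be the piecewise affine function with nodes

$$s(0)=s(\eta)=0,\qquad s(1-\zeta+\eta)=1-\zeta,\qquad s(1-\eta)=s(1)=1.$$

Let $Z$ be independent of $X$, with density $\xi\in C_c^\infty(\Omega)$, and put

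$$Y_t=(1-\ell)X_{s(t)}+\ell Z.$$

Then $|Y_t-X_{s(t)}|_1\le c\eta/2$. Since $T$ is $1/c$-Lipschitz for $|\cdot|_1$, condition (7) gives

$$T(Y_t)\le t-\eta/2\qquad(\eta\le t\le1-\eta). \tag{8}$$

The bound on the slope of $s$ gives

$$\mathbb E\int_0^1|\dot Y|^2\le\frac{\zeta}{\zeta-2\eta}\,\mathbb E\int_0^1|\dot X|^2. \tag{9}$$

Write $\Xi(y,t)=\ell^{-d}\xi\big((y-(1-\ell)X_{s(t)})/\ell\big)$, and define

$$\varrho=\mathbb E\,\Xi,\qquad w=\mathbb E[\dot Y\,\Xi],\qquad H_i=\mathbb E[|\dot Y_i|^2\,\Xi].$$

These functions are supported away from $\partial\Omega$, and $\varrho$ is uniformly continuous. They satisfy $\partial_t\varrho+\nabla\cdot w=0$ and $w_i^2\le\varrho H_i$.

*Step 3: sampling.* Let

$$\Sigma_i^k(x)=\{y\in x+[-h,h]^d:y_i=x_i\}\times[t_k,t_{k+1}].$$

Put $\tilde\rho^k=\Pi\varrho(\cdot,t_k)$, and let $\tilde m_i^k(x)$ be the average of $w_i$ over $\Sigma_i^k(x)$. By the divergence theorem on $x+[-h,h]^d$, this curve is exact.

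The curve is constant during the first and last $n=\lfloor\eta/\Delta t\rfloor$ steps. Replace those portions by the curves of Lemma 1(i) for the pairs $(X_0,Y_0)$ and $(Y_1,X_1)$. This is possible because $nh\to c\eta$, and it costs at most $C(\eta+h)$. The resulting exact curve $\tilde u$ joins $\Pi\mu_0$ to $\Pi\mu$. Its action may still be infinite, since its momentum may enter vacuum.

*Step 4: adding the mass sent ahead.* For $\kappa\in(0,1)$, let $u=(1-\kappa)\tilde u+\kappa\check u$, with $\check u$ from Lemma 2. It has the required residuals. Splitting $\kappa\check\rho$ into two halves gives

$$\Phi(\rho,m)\le\Phi(\tilde\rho+\kappa\check\rho/2,\ \tilde m)+2\kappa\,\Phi(\check\rho,\check m). \tag{10}$$

Consider a step that was not replaced, and a node where $\tilde m^k(x)\ne0$. By (8), we have $T(x)+\eta/4\le t_k\le1-\eta/4$ for small $h$. Hence (5) bounds $\check\rho^k(x)$ below, uniformly in $h$. By uniform continuity of $\varrho$, for small $h$,

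$$\varrho\le\tilde\rho^k(x)+\kappa\check\rho^k(x)/2\qquad\text{on }\Sigma_i^k(x).$$

Jensen's inequality now yields

$$\frac{|\tilde m_i^k(x)|^2}{\tilde\rho^k(x)+\kappa\check\rho^k(x)/2}\le\operatorname*{avg}_{\Sigma_i^k(x)}H_i.$$

For each path and each time, $\Xi$ has integral one and a Lipschitz constant depending only on $\ell$ and $\xi$. Its averages over these spatial faces, summed over $G$ with weight $h^d$, therefore total at most $1+C_\ell h$. Summing (10) and using (9), we obtain

$$\limsup\mathcal A^h(u)\le\frac{\zeta}{\zeta-2\eta}\,\mathbb E\int_0^1|\dot X|^2+C\eta+C\kappa.$$

In case (a), the final density is $(1-\kappa)\Pi\mu+\kappa\check\rho^N$. Jensen's inequality and $U(0)=0$ give $\langle U(\Pi\mu)\rangle\le\int U(\mu)$. Since $\check\rho^N\le C$ and the potentials are continuous,

$$\limsup\mathcal F^h(\rho^N)\le\mathcal F(\mu)+C\kappa.$$

Let $\eta,\kappa\to0$, take the infimum over $X$, and choose a diagonal sequence. ∎

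### 3.4 Convergence of minimizers

**Theorem 1 (convergence of minimizers).** *Suppose that (H1)–(H4) hold and that $\delta=\max\{\delta_1,\delta_4\}$ has waiting time $\theta\in[0,\infty]$. Then Problem $1^h$ has a minimizer for all small $h$, and its minimum value converges to $J_\theta$. Every sequence of minimizers has a subsequence converging to a minimizer of Problem $1_\theta$.*

*Proof.* Apply Proposition 2 with $\varepsilon_h=\delta$, choosing $j$ so that $\delta_j=\delta$. This gives feasible curves of finite cost, and shows that the limit superior of the infima is at most $J_\theta$.

For fixed $h$, nonnegativity and the mass constraint bound $\rho$, and a bound on the objective then bounds $m$. The feasible set is closed and the objective is lower semicontinuous, so a minimizer exists. Proposition 1, applied to any subsequence of minimizers, gives the remaining assertions. ∎

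### 3.5 Convergence of the primal dual iterates

The next theorem does not assume that Problem $1^h$ has a feasible point of finite action.

**Theorem 2 (convergence of iterates).** *Suppose that (H1)–(H5) hold, in case (b). There is $p=p(d,q)$ with the following property. Let $L=L_h\ge h^{-p}$ be integers such that $\max\{\delta,1/L\}$ has waiting time $\theta$. Then the iterates (3) satisfy*

$$\frac1L\sum_{l=1}^L|\mathcal A^h(u_l)-J_\theta|\to0. \tag{11}$$

*Moreover, there are sets $I_h\subseteq\{1,\dots,L\}$ with $|I_h|/L\to1$ such that, for any choice of $l_h\in I_h$, the action of $u_{l_h}$ tends to $J_\theta$, and a subsequence of $u_{l_h}$ converges to a minimizer of Problem $1_\theta$. These last two conclusions also hold for the averages $L^{-1}\sum_{l=1}^Lu_l$.*

*Proof.* We write $P$ for any bound of the form $Ch^{-a}$, where $a$ depends only on $d$ and $q$. Put $\varepsilon_h=\max\{\delta,1/L\}$. The bounds on $\rho$ and $m$ in the preceding proof give

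$$|u|^2\le P(1+f(u))\qquad\text{whenever }R_3(u)\le P. \tag{12}$$

*Step 1: proximal point form.* Following [10], set $\psi_l=\phi_{l+1}$, $z_l=(u_l,\psi_l)$, and $\Delta z_l=z_l-z_{l-1}$, and define

$$\mathsf M=\begin{pmatrix}\lambda^{-1}\mathsf I&-\mathsf A^t\\-\mathsf A&\sigma^{-1}\mathsf I\end{pmatrix},\qquad\mathcal L(u,\psi)=f(u)+\mathsf Au\cdot\psi-g(\psi).$$

By (H5), $\mathsf M$ defines an inner product with $P^{-1}|z|\le|z|_{\mathsf M}\le P|z|$. For $l\ge1$, the optimality conditions in (3) read

$$-\mathsf M\Delta z_l\in\big(\partial f(u_l)+\mathsf A^t\psi_l\big)\times\big(\partial g(\psi_l)-\mathsf Au_l\big).$$

Convexity gives, for every $z=(u,\psi)$,

$$\mathcal L(u_l,\psi)-\mathcal L(u,\psi_l)\le(\Delta z_l,z-z_l)_{\mathsf M}. \tag{13}$$

Monotonicity of the subdifferentials gives

$$|\Delta z_{l+1}|_{\mathsf M}^2+|\Delta z_{l+1}-\Delta z_l|_{\mathsf M}^2\le|\Delta z_l|_{\mathsf M}^2. \tag{14}$$

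Since $\partial g\subseteq B$, we also have

$$R_i(u_l)\le\delta_i+P|\Delta z_l|. \tag{15}$$

Both proximal maps are nonexpansive, and their values at zero are bounded by $P$. Thus $|z_0|,|z_1|\le P$. By (14),

$$|\Delta z_l|\le P,\qquad|z_l|\le Pl,\qquad\sum_{l\ge1}|\Delta z_{l+1}-\Delta z_l|^2\le P. \tag{16}$$

*Step 2: an upper bound on the mean action.* Apply Proposition 2 with tolerance $\varepsilon_h^3$, choosing $j$ so that $\delta_j=\delta$. We obtain $\hat u$ with

$$f(\hat u)\le J_\theta+o(1),\qquad\operatorname{dist}(\mathsf A\hat u,B)\le L^{-3},\qquad|\hat u|\le P.$$

By (16), $\mathcal L(\hat u,\psi_l)\le f(\hat u)+PL^{-2}$ for $l\le L$. Use $\hat z=(\hat u,0)$ in (13). Its right side is at most $\frac12|z_{l-1}-\hat z|_{\mathsf M}^2-\frac12|z_l-\hat z|_{\mathsf M}^2$, so summation gives

$$\sum_{l=1}^nf(u_l)+\frac12|z_n-\hat z|_{\mathsf M}^2\le nf(\hat u)+P,\qquad1\le n\le L. \tag{17}$$

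*Step 3: polynomial decay of the increments.* Fix $n\le L$. By (15) and (16), $R_3(u_l)\le P$. Hence (12) and (17) give

$$|z_n|\le P\sqrt n,\qquad\sum_{l=1}^n|u_l|^2\le Pn.$$

Summation by parts and (16) yield

$$\sum_{l=1}^n|\Delta u_l|^2=\Delta u_n\cdot u_n-\Delta u_1\cdot u_0-\sum_{l=1}^{n-1}(\Delta u_{l+1}-\Delta u_l)\cdot u_l\le P\sqrt n.$$

In particular, $\sum_{l\le n}|\Delta u_l|\le Pn^{3/4}$.

For $l\ge2$, apply (13) at the indices $l$ and $l-1$, both times with $z=(u_l,\psi_{l-1})$. This gives

$$\mathcal L(u_l,\psi_{l-1})-\mathcal L(z_l)\le-\sigma^{-1}|\Delta\psi_l|^2+P|\Delta u_l|,$$

$$\mathcal L(z_{l-1})-\mathcal L(u_l,\psi_{l-1})\le P|\Delta u_l|.$$

Adding these inequalities and summing over $l$, we obtain

$$\sigma^{-1}\sum_{l=2}^n|\Delta\psi_l|^2\le\mathcal L(z_n)-\mathcal L(z_1)+Pn^{3/4}.$$

Here $\mathcal L(z_1)\ge-P$, since $f\ge0$. Taking $z=(0,\psi_n)$ in (13) gives

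$$\mathcal L(z_n)\le-g(\psi_n)+P|u_n|\le P\sqrt n.$$

Thus $\sum_{l\le n}|\Delta z_l|_{\mathsf M}^2\le Pn^{3/4}$. The terms are nonincreasing by (14), so

$$|\Delta z_n|\le Pn^{-1/8}. \tag{18}$$

*Step 4: conclusion.* Choose $p$ so large that $PL^{-1/32}\to0$ for each of the finitely many bounds $P$ used in this proof. By (15) and (18),

$$R_i(u_l)\le\delta_i+L^{-1/32}\qquad(\sqrt L\le l\le L).$$

In particular, $R_1,R_4\le2\varepsilon_h^{1/32}$, and this sequence has waiting time $\theta$. Proposition 1 implies

$$\liminf\ \min_{\sqrt L\le l\le L}f(u_l)\ge J_\theta.$$

Since $f\ge0$ and $\sqrt L/L\to0$, the mean of $(J_\theta-f(u_l))_+$ over $l\le L$ tends to zero. By (17), the mean of $f(u_l)$ is at most $J_\theta+o(1)$. Together these prove (11).

Markov's inequality gives sets $I_h\subseteq[\sqrt L,L]$, of relative size tending to one, on which $f(u_l)\to J_\theta$ uniformly. Proposition 1 gives the convergence of these iterates. Finally, $f$ and the $R_i$ are convex. By (15), (17), and (18), the average of the iterates has residuals at most $\delta_i+PL^{-1/8}$ and action at most $J_\theta+o(1)$, so Proposition 1 applies to it as well. ∎

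**Remark 3 (scaling of the constraints).** The proof is unchanged if each constraint is rescaled by a fixed power of $h$, as in the implementation of [5].

## 4 Examples

### 4.1 Translations and the CFL condition

**Corollary 1 (sharp condition for convergence).** *Assume (H1) and (H4), and let $\delta$ have waiting time $\theta$. The discrete geodesic problems have values converging to $d_{\mathcal W}^2(\mu_0,\mu_1)$ for every pair of bounded probability densities if and only if*

$$c\ge d\qquad\text{or}\qquad\theta=0.$$

*If neither condition holds, convergence fails for a density in $C_c^\infty(\Omega)$ and one of its translates.*

*Proof.* Under either condition, $\max T<1$ and every straight path starting in $S$ is admissible. Thus $J_\theta=d_{\mathcal W}^2(\mu_0,\mu_1)$, and Theorem 1 applies.

Otherwise, take $v=(a,\dots,a)$ with $c/d<a<1$. Choose $\mu_0\in C_c^\infty(\Omega)$ whose translate $\mu_1$ by $v$ is also supported in $\Omega$. If the values converged to $|v|^2$, Proposition 1 would give an admissible path with

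$$\mathbb E\int_0^1\dot X=v,\qquad\mathbb E\int_0^1|\dot X|^2\le|v|^2.$$

(The proof of that proposition does not use $\max T<1$.) These relations force $X_t=X_0+tv$. But if $x\in S$ maximizes $\sum_ix_i$, then $\operatorname{dist}_1(x+tv,S)\ge tda>ct$. This violates the support constraint for $0<t<\min\{\theta,1\}$. ∎

**Remark 4 (positivity).** Proposition 1 uses only that the discrete data converge weakly and that the initial data are supported in $S_0$. The counterexample therefore also applies to point values. Consequently, strict positivity cannot be dropped from the convergence theorem in [5, Section 3.3] without another restriction on the parameters.

**Corollary 2 (early stopping removes the CFL condition).** *Assume (H1), (H4), and (H5), and let $\mu_0,\mu_1$ be bounded probability densities. If*

$$h^{-p}\le L\le\exp\big(2^{o(N)}\big),$$

*then the average of the first $L$ iterates converges to the Wasserstein geodesic, and its action converges to $d_{\mathcal W}^2(\mu_0,\mu_1)$. The same holds for all but a vanishing fraction of these iterates.*

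*Proof.* The sequence $\max\{\delta,1/L\}$ has waiting time zero. Apply Theorem 2. The geodesic is unique because $\mu_0$ is absolutely continuous, so no subsequence is needed. ∎

This includes $\delta=0$ in the translation example, where for small $h$ the discrete problem has no feasible point of finite action.

### 4.2 Transport across a gap

Let $d=1$, fix $\alpha\in[3/4,1)$, and take $c=3/(8\alpha)$. Let $\mu_0,\mu_1$ be smooth probability densities with

$$S=[0,\tfrac18]\cup[\tfrac78,1],\qquad\operatorname{supp}\mu_1\subseteq[\tfrac78,1].$$

The two cones meet at $x=1/2$ at time $\alpha$. Hence $\max T=\min\{\theta,\alpha\}<1$ for every $\theta$.

**Corollary 3 (doubly exponential convergence to the wrong limit).** *For these data, assume (H1), (H4), and (H5), with $\delta=0$.*

*(i) Discrete minimizers exist for small $h$, and their action tends to $J_\infty>d_{\mathcal W}^2(\mu_0,\mu_1)$. Every limit of minimizers has an atom at $x=1/2$ at time $\alpha$.*

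*(ii) Let $0<\theta<\alpha$ and $L=\lceil\exp(2^{\theta N})\rceil$. Then all but $o(L)$ of the first $L$ iterates have action below the discrete minimum by at least a positive constant independent of $h$.*

*(iii) If $L=\lceil\exp(2^{\alpha N})\rceil$, then all but $o(L)$ of the first $L$ iterates have action within $o(1)$ of the discrete minimum.*

*Proof.* Since $T$ is the same for all $\theta\ge\alpha$, we have $J_\alpha=J_\infty$. Let $0<\theta\le\alpha$. Paths starting in the right interval can move in straight lines.

An admissible path from $x\le1/8$ to $y\ge7/8$ must satisfy $X_\theta\le1/8+c\theta$. Under this single constraint, the unique optimal path is affine on $[0,\theta]$ and on $[\theta,1]$, with

$$X_\theta=\min\{x+\theta(y-x),\ \tfrac18+c\theta\}.$$

This path satisfies the constraint at all other times as well. Its action is

$$C_\theta(x,y)=(y-x)^2+\frac{\theta}{1-\theta}\left(y-x-c-\frac{1/8-x}{\theta}\right)_+^2.$$

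Set $C_\theta(x,y)=(y-x)^2$ when $x\ge7/8$ or $\theta=0$. By (2), $J_\theta$ is the minimum of $\int C_\theta\,d\pi$ over couplings $\pi$ of $\mu_0$ and $\mu_1$.

At $\theta=\alpha$, the constraint is active for every path that crosses the gap, because

$$x+\alpha(y-x)\ge\tfrac34\cdot\tfrac78>\tfrac12=\tfrac18+c\alpha.$$

All of these optimal paths pass through $1/2$ at time $\alpha$, which gives the atom. The formula for $C_\theta$ also shows that $C_\theta<C_\alpha$ on all crossing pairs when $\theta<\alpha$. Testing with a coupling that is optimal for $C_\alpha$ gives

$$J_\theta<J_\alpha=J_\infty\qquad(0\le\theta<\alpha).$$

Now (i) follows from Theorem 1, and (ii) and (iii) follow from Theorem 2. ∎
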